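# The cost of Monte-Carlo filtering over long horizons: exact worst-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear elliptic diffusion with boundedly supported initial law is observed at $N$ integer times, through a bounded function and in Gaussian noise. We determine the exponential growth rate, in $N$, of the best constant in the Monte-Carlo error bound for its filter. The error is averaged over the observations and maximized over the observation and test functions, and we allow every algorithm that accesses these functions by point evaluations. The rate is positive exactly when the drift has an eigenvalue with positive real part, and the standard particle filter attains it. In that case a small fixed accuracy costs $e^{\kappa N+o(N)}$ evaluations, where $1/\kappa=1/h+1/I$, $h$ is the entropy of the signal and $I$ is the capacity of the observation channel. A version for exponentially small errors holds for a class of Markov signals containing all finitely supported random walks on groups.

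## 1 Introduction

**1)** Let $X=(X_k)_{k\ge0}$ be a Markov chain with initial law $\mu$ and transition kernel $Q$. The main example is a diffusion in $\mathbb R^d$,

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t, \tag{1.1}$$

sampled at integer times. The observations are

$$Y_k=H_k(X_k)+\varepsilon_k,\qquad k=1,\dots,N, \tag{1.2}$$

where the $\varepsilon_k$ are independent standard Gaussian vectors in $\mathbb R^q$, independent of $X$. We call $H=(H_k)$ the *sensor*. It takes its values in a fixed compact convex set $U\subset\mathbb R^q$, which contains $0$ and at least one other point. The quantity to be computed is $\pi_Nf=E(f(X_N)\mid Y_1,\dots,Y_N)$.

This is an instance of Case A of Del Moral, Jacod and Protter [1]. They proved that a particle method using $r$ simulated variables has mean error at most $B_N\|f\|r^{-1/\alpha}$, with $\alpha=3$ when the Euler steps are counted. Their constant $B_N$ grows at least exponentially, and they asked how large it really is. Their experiments with Ornstein–Uhlenbeck signals suggested that it stays moderate for recurrent signals and explodes for transient ones, but they had no proof.

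We ask for the smallest $B_N$ that any method can achieve. An *algorithm of budget $r$* knows $N$, $U$ and the law of $X$, and reads $Y_1,\dots,Y_N$. It may compute and simulate without limit. It learns about $H$ and $f$ only through at most $r$ evaluations $H_k(x)$ or $f(x)$, chosen adaptively and possibly at random. If $\hat\Pi$ denotes its output, we set, for $\alpha\ge2$,

$$e_N(r)=\inf_{\text{algorithms}}\ \sup_{H,\ \|f\|\le1}E|\hat\Pi-\pi_Nf|,\qquad B_N(\alpha)=\sup_{r\ge1}r^{1/\alpha}e_N(r). \tag{1.3}$$

Here $H$ and $f$ are measurable and $\|f\|$ is the sup-norm. The expectation includes the observations, drawn from the model. This differs from [1], where the observations are fixed and the constant depends on their density.

**2)** The answer depends on one function attached to the observations and one number attached to the signal. Let $g$ be the density of $\varepsilon_1$. For $0\le s\le 1/2$ put

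$$\Lambda(s)=\max_\nu\ \log\int\Big(\int g(y-u)^{1/(1-s)}\,\nu(du)\Big)^{1-s}dy, \tag{1.4}$$

where $\nu$ ranges over the probability measures on $U$. Let $I$ be the Shannon capacity, in natural units, of the channel $u\mapsto u+\varepsilon_1$ with inputs in $U$. Given $h>0$, define $\gamma=\gamma(\alpha)\in(0,h/\alpha)$ and $\kappa$ by

$$\gamma=\Lambda\Big(\frac1\alpha-\frac\gamma h\Big),\qquad \frac1\kappa=\frac1h+\frac1I. \tag{1.5}$$

For $h=0$ put $\gamma=\kappa=0$. The number $h$ will be the entropy of the signal. We consider two settings.

**Case L)** The signal is a linear diffusion:

**(L)** In (1.1) we have $a(x)=Ax$, the matrix $b$ is constant, $bb^*$ is invertible, and $\mu$ has bounded support. We set $h=\sum_i\max(\operatorname{Re}\lambda_i,0)$, where the $\lambda_i$ are the eigenvalues of $A$, with multiplicity.

**Case M)** The state space is arbitrary and has a countable measurable partition into *cells*. Write $[x]$ for the cell containing $x$, and put $p_k(K)=P(X_k\in K)$ and $p_k(K\mid X_l)=P(X_k\in K\mid X_l)$. The assumptions involve a number $h\ge0$.

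**(M1)** There is $V_0<\infty$ such that, for each cell $K$, the measures $Q(x,\cdot)$, $x\in K$, are all bounded above by one measure of mass at most $V_0$.

**(M2)** For each $\epsilon>0$ there is $c>0$ such that, for all large $N$ and all $k\le N$, some union $B_k$ of at most $e^{hk+\epsilon N}$ cells satisfies $P(X_k\notin B_k)\le e^{-cN}$. We write **(M2+)** if $c$ can be taken arbitrarily large.

**(M3)** For each $\theta\in(0,1)$ and $k=\lceil\theta N\rceil$, we have in probability

$$\tfrac1N\log p_k([X_k])\to-h\theta,\qquad \tfrac1N\log p_k([X_k]\mid X_N)\to0 .$$

In words, the signal produces information at rate $h$, and its present position nearly determines its earlier cells.

We prove the following results.

**Case L:** Assume (L). If $h=0$, then $B_N(\alpha)$ grows at most polynomially. If $h>0$, then

$$\lim_{N\to\infty}\frac1N\log B_N(\alpha)=\gamma(\alpha).$$

Moreover $e_N(e^{RN})$ is then exponentially small for $R>\kappa$, and stays above a positive constant for $R<\kappa$. The lower bounds need only smooth time-independent sensors and one known smooth test function.

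**Case M:** Assume (M1)–(M3). Then $e_N(e^{RN})$ is exponentially small for $R>\kappa$, and is at least $e^{-o(N)}$ for $R<\kappa$. If (M2+) holds and $h>0$, the growth rate of $B_N(\alpha)$ is again $\gamma(\alpha)$.

All the upper bounds are attained by the particle filter of [1], run with exact transitions. So in Case L no use of look-ahead, derivatives of the sensor or adaptive proposals can lower the worst-case rate.

The dividing line is positive entropy rather than transience. Three-dimensional Brownian motion is transient and has polynomial $B_N(\alpha)$. For a finitely supported random walk on a group, $h$ is the Avez entropy, so $\kappa>0$ exactly when there is a non-constant bounded harmonic function.

**3)** Estimates that are uniform in time, in various senses, are known under mixing, stability or Lyapunov conditions [2], [3], [4], [5]. Chatterjee and Diaconis [6] related the sample size of importance sampling to relative entropy. Golowich et al. [7] bound the error of sequential Monte-Carlo methods by $\chi^2$-divergences, and Theorem 3.1 below is in the same spirit. The lower bounds in $N$ in [7] and [8] concern particular families of particle algorithms, as does the classical bound for sequential decoders [9]. We know of no earlier determination of the exponential rate for all algorithms.

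Several of our tools are borrowed. The error decomposition in Section 3 is standard [10]. The function $\Lambda$ is the one in Arimoto's strong converse [11], and the change of channel in 2-3) follows an idea of Dueck and Körner [12]. That an unstable state can carry a message is familiar in control theory [13]. The random ranking in Section 5 is Broder's device [14].

Section 2 collects the facts about the observation channel. Section 3 proves the upper bounds. Sections 4 and 5 treat Cases L and M, and Section 6 contains comments.

## 2 Preliminaries

The letters $c$ and $C$ denote positive constants which may vary from place to place. They do not depend on $N$, $r$, $H$, $f$ or the algorithm.

**2-1)** For $y=(y_1,\dots,y_N)$ define the unnormalized filter

$$\Gamma_yf=E\Big(f(X_N)\prod_{k=1}^Ng(y_k-H_k(X_k))\Big).$$

Then $\Gamma_y1$ is the density of the observations, and $\pi_Nf=\Gamma_Yf/\Gamma_Y1$. If an algorithm returns $t(y)$ on the data $y$, its error is

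$$E|\hat\Pi-\pi_Nf|=\int E\,|\Gamma_y(f-t(y))|\,dy, \tag{2.1}$$

where the expectation on the right concerns only the algorithm's own randomness. We may always assume $|t|\le1$.

**2-2)** Put $\bar g(y)=\max_{u\in U}g(y-u)$ and $G=\int\bar g<\infty$.

**Lemma 2.1** *(a) The function $\Lambda$ is continuous and nondecreasing. It vanishes only at $0$, and $\Lambda(s)/s\to I>0$ as $s\to0$.*

*(b) For every probability measure $\lambda$ on $U^\ell$,*

$$\int\Big(\int\prod_{i=1}^\ell g(y_i-u_i)^{1/(1-s)}\lambda(du)\Big)^{1-s}dy_1\cdots dy_\ell\le e^{\ell\Lambda(s)}. \tag{2.2}$$

**Proof.** For $u\in U$ we have $|\log g(y-u)-\log g(y)|\le C(1+|y|)$. This justifies all limits and differentiations under the integral sign in this section. In particular, the maxima defining $\Lambda(s)$ and $I$ are attained, by weak compactness.

For fixed $\nu$, the logarithm in (1.4) is a function of $s$ whose first two derivatives are bounded uniformly in $\nu$. It vanishes at $0$, and its derivative there is the mutual information of the channel with input law $\nu$. It is nondecreasing because $L^p(\nu)$-norms increase with $p$, and it is positive for $s>0$ unless $\nu$ is a Dirac mass. This proves (a).

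For (b), fix $y_1,\dots,y_{\ell-1}$. Weight $\lambda$ by the first $\ell-1$ factors, normalize, and apply (1.4) to the resulting law of $u_\ell$. This shows that integration in $y_\ell$ removes the last factor at a cost of at most $e^{\Lambda(s)}$. Now iterate. $\square$

By (a), for $h>0$ the first equation in (1.5) has exactly one solution in $(0,h/\alpha)$. With $s_\alpha=1/\alpha-\gamma/h$, it reads

$$\gamma=\Lambda(s_\alpha)=h(1/\alpha-s_\alpha). \tag{2.3}$$

For $h=0$, (2.3) holds with $s_\alpha=0$. Since $\Lambda(s)\sim Is$ near $0$, we also have

$$\lim_{\alpha\to\infty}\alpha\gamma(\alpha)=\kappa. \tag{2.4}$$

**2-3) A hidden codeword.** Both lower bounds use the following experiment. Fix $s\in[0,1/2]$. Let $\nu$ attain the maximum in (1.4) if $s>0$, and let it attain the capacity if $s=0$. Put

$$m(y)=\int g(y-u)^{1/(1-s)}\nu(du),\qquad v(y)=e^{-\Lambda(s)}m(y)^{1-s},\qquad v(y|u)=v(y)\frac{g(y-u)^{1/(1-s)}}{m(y)} .$$

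Then $v$ is a probability density, $\int v(y|u)\nu(du)=v(y)$, and

$$g(y-u)=e^{\Lambda(s)}\,v(y|u)^{1-s}\,v(y)^s. \tag{2.5}$$

For $\nu$-almost every $u$, the function $v(\cdot|u)$ is a probability density. This is clear if $s=0$. If $s>0$, differentiate the integral in (1.4) along $(1-t)\nu+t\delta_u$ at $t=0$. Optimality gives $\int v(y|u)dy\le1$ for all $u\in U$, while the $\nu$-average of the left side equals $1$.

Let $I_s$ be the mean of $\log(v(y|u)/v(y))$ under $\nu(du)v(y|u)dy$. It is finite, it is positive because $\nu$ is not a Dirac mass, and $I_0=I$.

Fix $0<\delta<I_s/5$ and $\theta\in(0,1)$. Let $k=\lceil\theta N\rceil$ and $\ell=N-k$. Take integers $M=M_N$, and define $\tau$, so that

$$\tfrac1\ell\log M\to I_s-2\delta,\qquad \tau=\exp\big(\ell\,[\Lambda(s)-s(I_s+\delta)]\big). \tag{2.6}$$

Given a positive probability density $\varphi$ on $(\mathbb R^q)^k$ and a word $w\in U^\ell$, put

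$$\mathbf g(y|w)=\varphi(y_1,\dots,y_k)\prod_{i=1}^\ell g(y_{k+i}-w(i)).$$

Define $\mathbf v(y|w)$ and $\mathbf v(y)$ in the same way, with the factors $v(y_{k+i}|w(i))$ and $v(y_{k+i})$. The experiment is as follows.

- Draw a *codebook* $\mathbf w=(w_j)$, indexed by $j\in\{\pm1,\dots,\pm M\}$, whose words are independent with law $\nu^{\otimes\ell}$.
- Draw an index $J$ uniformly, and then draw $y$ with density $\mathbf v(\cdot|w_J)$.
- Form $\mathbf w'$ from $\mathbf w$ by replacing $w_J$ with a fresh independent word.

The three variables $y,\mathbf w',J$ are independent, $y$ has density $\mathbf v$, and $\mathbf w'$ has the law of $\mathbf w$. Given $\mathbf w$, the density of $y$ is $\mathbf v_{\mathbf w}=(2M)^{-1}\sum_j\mathbf v(\cdot|w_j)$.

**Lemma 2.2** *With probability tending to $1$, uniformly in $\varphi$,*

$$\mathbf g(y|w_J)\ \ge\ M\tau\,\max\big(\mathbf v_{\mathbf w}(y),\mathbf v(y)\big). \tag{2.7}$$

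**Proof.** The density $\varphi$ cancels from all the ratios below. By the law of large numbers, with probability tending to $1$,

$$e^{\ell(I_s-\delta/2)}\le\mathbf v(y|w_J)/\mathbf v(y)\le e^{\ell(I_s+\delta)} .$$

Put $\omega=\mathbf v(y|w_J)/M$. The lower bound gives $\omega\ge e^{\ell\delta}\mathbf v(y)$ for large $N$.

The term $j=J$ contributes $\omega/2$ to $\mathbf v_{\mathbf w}(y)$. Given $y$, the other terms together have mean at most $\mathbf v(y)$. By Markov's inequality they contribute at most $e^{\ell\delta}\mathbf v(y)/2$, except with probability $2e^{-\ell\delta}$. Hence $\max(\mathbf v_{\mathbf w}(y),\mathbf v(y))\le\omega$.

Finally, (2.5) and the upper bound give $\mathbf g(y|w_J)\ge\tau\,\mathbf v(y|w_J)=M\tau\omega$. $\square$

In both applications $h>0$, and $\theta$ depends on $\delta$ in such a way that $1-\theta\to h/(h+I_s)$ as $\delta\to0$. For $s=s_\alpha$, (2.3) then gives

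$$\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\log(M^{1/\alpha}\tau)=\frac h{h+I_s}\Big(\frac{I_s\gamma}h+\gamma\Big)=\gamma. \tag{2.8}$$

For $s=0$ we have instead

$$\tau=1,\qquad\lim_{\delta\to0}\lim_{N\to\infty}\frac1N\log M=\frac{hI}{h+I}=\kappa. \tag{2.9}$$

## 3 The particle filter

Fix an integer $n$ and write $g_k(x)=g(y_k-H_k(x))$. With exact transitions, the procedure of [1] starts from $\eta_1=\mu Q$ and repeats the following step.

- **Step $k$:** Simulate $n$ independent points with law $\eta_k$, and let $\hat\eta_k$ be their empirical measure. Put $\Psi_kf=\hat\eta_k(g_kf)/\hat\eta_kg_k$ and $\eta_{k+1}=\Psi_kQ$.

The output is $\Psi_Nf$. The procedure uses at most $2nN$ simulated variables and at most $2nN$ evaluations.

**Theorem 3.1** *Let $X$ be any Markov chain, $\alpha\ge2$ and $0\le s\le1/\alpha$. For each $k\le N$, let $B_k$ be a nonempty measurable set such that the measures $Q(x,\cdot)$, $x\in B_k$, are bounded above by one measure of finite mass $V_k$. Put $t_k=P(X_k\notin B_k)$. Then for every sensor and every $f$ with $\|f\|\le1$,*

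$$E|\Psi_Nf-\pi_Nf|\le\sum_{k=1}^N\left[\frac{16\,G\,V_k^{1/\alpha-s}e^{(N-k)\Lambda(s)}}{n^{1/\alpha}}+\min\Big(4t_k,\ \frac{8\,G^N\sqrt{t_k}}{n^{1/\alpha}}\Big)\right]. \tag{3.1}$$

**Proof.** 1) Fix $y$. Put $S_k=\prod_{l\le k}\hat\eta_lg_l$, with $S_0=1$, and $\hat\Gamma f=S_N\Psi_Nf$. Since $\hat\Gamma(f-\Psi_Nf)=0$, formula (2.1) bounds the error by

$$\int E\big(|\hat\Gamma f-\Gamma_yf|+|\hat\Gamma1-\Gamma_y1|\big)\,dy. \tag{3.2}$$

It is enough to bound the first term by half of the right side of (3.1), because the second term is the case $f=1$.

Let $F_N=g_Nf$ and $F_k=g_k\,QF_{k+1}$. Let $L_k$ be the same functions for $f=1$, and put $L_{N+1}=1$. Then $|F_k|\le L_k$, and $L_k(x)$ is a probability density in $(y_k,\dots,y_N)$. The identity $S_{k-1}\hat\eta_kF_k=S_k\eta_{k+1}F_{k+1}$ gives

$$\hat\Gamma f-\Gamma_yf=\sum_{k=1}^NS_{k-1}(\hat\eta_k-\eta_k)F_k. \tag{3.3}$$

The pair $(S_{k-1},\eta_k)$ involves only $y_1,\dots,y_{k-1}$. By successive conditioning, for every measurable $B$,

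$$\int E\big(S_{k-1}\eta_k(B)\big)\,dy_1\cdots dy_{k-1}=P(X_k\in B). \tag{3.4}$$

In particular, $S_{k-1}\,dP\,dy_1\cdots dy_{k-1}$ is a probability measure. We may therefore fix $\eta=\eta_k$, estimate $\int E|(\hat\eta_k-\eta)F_k|\,dy_k\cdots dy_N$, and average the result under this measure.

2) Let $\beta=\alpha/(\alpha-1)\in(1,2]$. For independent centered variables, the von Bahr–Esseen inequality [15] states that $E|\sum\xi_i|^\beta\le2\sum E|\xi_i|^\beta$. It gives

$$E|(\hat\eta_k-\eta)F|\le4n^{-1/\alpha}\|F\|_{L^\beta(\eta)}. \tag{3.5}$$

Consider first $F=F_k1_{B_k^c}$. The bound $E|(\hat\eta_k-\eta)F|\le2\eta|F|$ integrates to at most $2\eta(B_k^c)$. Alternatively, since $L_k\le\prod_{l\ge k}\bar g(y_l)$, the bound (3.5) integrates to at most $4n^{-1/\alpha}G^N\eta(B_k^c)^{1/2}$. By (3.4) and Jensen's inequality, this part contributes at most half of the minimum in (3.1).

3) Now take $F=F_k1_{B_k}$. Then $|F|\le\bar g(y_k)\phi$, where $\phi=1_{B_k}QL_{k+1}$. Write the dominating measure as $V_k\rho$, with $\rho$ a probability. Put $\lambda=(\eta Q+\rho)/2$ and $p=1/(1-s)\le\beta$. Jensen's inequality yields

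$$\|\phi\|_{L^p(\eta)}^p\le2\lambda(L_{k+1}^p),\qquad \|\phi\|^p\le2V_k\,\lambda(L_{k+1}^p).$$

Since $\eta(\phi^\beta)\le\eta(\phi^p)\|\phi\|^{\beta-p}$ and $1/p-1/\beta=1/\alpha-s$, it follows that

$$\|\phi\|_{L^\beta(\eta)}\le2V_k^{1/\alpha-s}\|L_{k+1}\|_{L^p(\lambda)}.$$

Let the chain start from $\lambda$ at time $k+1$. Jensen's inequality, followed by (2.2) for the law of $(H_l(X_l))_{k<l\le N}$, gives

$$\int\|L_{k+1}\|_{L^p(\lambda)}\,dy_{k+1}\cdots dy_N\le e^{(N-k)\Lambda(s)}.$$

So (3.5) integrates to at most $8Gn^{-1/\alpha}V_k^{1/\alpha-s}e^{(N-k)\Lambda(s)}$, whatever $\eta$ is. Summing over $k$ completes the proof. $\square$

**Corollary 3.2** *Assume (M1) and (M2). If $R>\kappa$, then $e_N(e^{RN})\le e^{-cN}$ for large $N$. Under (M2+) we also have $\limsup_N\frac1N\log B_N(\alpha)\le\gamma(\alpha)$.*

**Proof.** Budgets $r<2N$ contribute at most $(2N)^{1/\alpha}$ to $B_N(\alpha)$. For $r\ge2N$ take $n=\lfloor r/2N\rfloor$, $s=s_\alpha$, and the sets given by (M2). Then $V_k\le V_0e^{hk+\epsilon N}$, and (2.3) gives, for every $k$,

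$$V_k^{1/\alpha-s}e^{(N-k)\Lambda(s)}\le Ce^{(\gamma+\epsilon)N}.$$

Under (M2+) we may assume $G^N\sqrt{t_k}\le1$, which proves the second claim. For the first, use (2.4) to choose $\alpha$ and $\epsilon$ with $\gamma+\epsilon<R/\alpha$, and bound the minimum in (3.1) by $4t_k$. $\square$

## 4 Case L

Fix an integer $K\ge1$. We call a sensor *regular* if it does not depend on time, is $C^\infty$ with bounded derivatives of all orders, and has its derivatives of orders $1,\dots,K$ bounded by $1$.

**Theorem 4.1** *Assume (L) and let $\alpha\ge2$. If $h=0$, then $B_N(\alpha)\le CN^C$. If $h>0$, the following statements hold.*

*(a) $\frac1N\log B_N(\alpha)\to\gamma(\alpha)$.*

*(b) For $R>\kappa$, $e_N(e^{RN})$ tends to $0$ exponentially fast. There is $c_0>0$ such that $\liminf_Ne_N(e^{RN})\ge c_0$ for every $R<\kappa$.*

*(c) There is one smooth function $f$, with $\|f\|\le1$ and bounded derivatives, for which the lower bounds in (a) and (b) hold over regular sensors. This remains true if the algorithm knows $f$ and each evaluation also returns all the derivatives of $H$.*

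*(d) Given an algorithm for each pair $(N,r)$, with output $\hat\Pi_N^r$, there is a single regular sensor such that, for the same $f$,*

$$\limsup_{N\to\infty}\frac1N\log\sup_r r^{1/\alpha}E|\hat\Pi_N^r-\pi_Nf|\ge\gamma(\alpha).$$

**Proof.** 1) *Upper bounds.* Let $\mathcal E$ be the spectral subspace of $A$ for the eigenvalues with positive real part. Let $d'$ be its dimension, $\mathsf P$ the spectral projection onto it, and $T$ the restriction of $e^A$ to it. Then $\det T=e^h$.

Give $\mathcal E$ the Euclidean norm whose square is $\sum_{i\ge0}|T^{-i}x|_0^2$, where $|\cdot|_0$ is the original norm. In the new norm, $|Tx|\ge\vartheta|x|$ for some $\vartheta>1$. The variables $\xi_l=\mathsf PX_l$ satisfy $\xi_l=T\xi_{l-1}+\zeta_l$, where the $\zeta_l$ are i.i.d. centered non-degenerate Gaussian vectors. Hence

$$T^{l-l'}\xi_{l'}-\xi_l=\sum_{i=l+1}^{l'}T^{l-i}\zeta_i\qquad(l<l'), \tag{4.1}$$

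and the covariance of this sum is bounded above and below, uniformly in $l$ and $l'$.

Given $X_0$, the vector $X_k-\xi_k$ is Gaussian, with mean and covariance of at most polynomial growth. So for $C$ large enough the set

$$B_k=\{x:\ |T^{-k}\mathsf Px|\le N^C,\ |x-\mathsf Px|\le N^C\}$$

satisfies $P(X_k\notin B_k)\le e^{-N^2}$ for large $N$ and all $k\le N$. Since $\|T^{-k}\|\le1$, a comparison of volumes shows that $B_k$ meets at most $C'e^{hk}N^{Cd}$ unit cubes.

Take the unit cubes as cells. Then (M2+) holds, and (M1) holds because $Q(x,\cdot)$ is a fixed Gaussian law translated by $e^Ax$. Corollary 3.2 gives the upper bounds in (a) and (b). If $h=0$, Theorem 3.1 with $s=0$ gives the polynomial bound. From now on $h>0$.

2) *The test function and the sensors.* Fix a unit vector in $\mathcal E$. Let $D_1,D_2,D_3$ be the closed balls around it with radii $\varrho,2\varrho,3\varrho$, where $1+3\varrho<\vartheta(1-3\varrho)$. The sets $T^lD_3$ and $-T^lD_3$, $l\in\mathbb Z$, are pairwise disjoint. We say that $x$ lies in *layer $l$* if $\mathsf Px\in\pm T^lD_3$.

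Choose a smooth $\psi$ with values in $[0,1]$, equal to $1$ on $D_2$ and supported in $D_3$. Put

$$f(x)=\sum_{l\ge0}\big(\psi(T^{-l}\mathsf Px)-\psi(-T^{-l}\mathsf Px)\big).$$

This function has the regularity required in (c).

Take $s\in\{0,s_\alpha\}$ and $\delta$ as in 2-3), and define $\theta$ by $h\theta=(1-\theta)(I_s-2\delta)$. Let $z_1,\dots,z_M$ be the points of $T^kD_1$ on a cubic lattice of mesh $10N$ through the origin, and put $z_{-j}=-z_j$. The image of a lattice cube under $T^{-k}$ has diameter tending to $0$, so

$$c\,e^{hk}N^{-d'}\le M\le Ce^{hk}N^{-d'}. \tag{4.2}$$

Thus (2.6) holds. For large $N$, the ball of radius $4N$ around $z_j$ lies in $\operatorname{sgn}(j)T^kD_2$.

For $1\le i\le\ell$, the *patch $(j,i)$* is the set $\{x:|T^{-i}\mathsf Px-z_j|\le3N\}$, and $j$ is its *label*. It lies in layer $k+i$, and the patches are pairwise disjoint. Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on the ball of radius $2$ and supported in the ball of radius $3$. To a codebook $\mathbf w$ we attach the sensor

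$$H^{\mathbf w}(x)=H^0(x)+\sum_{j,i}\chi\Big(\frac{T^{-i}\mathsf Px-z_j}N\Big)w_j(i). \tag{4.3}$$

The *background* $H^0$ is a fixed regular sensor, supported in the layers $l<\sqrt N$ and $l>N$. It is needed only for (d).

The derivatives of order $i\ge1$ of the sum in (4.3) are $O(N^{-i})$. Since $U$ is convex and contains $0$, the sensor $H^{\mathbf w}$ is regular for large $N$. An evaluation at a point, with all derivatives, depends on $\mathbf w$ only through the word of the patch containing that point, if there is one.

3) *A path reads only one word.* Let $\Omega$ be the event that all the vectors (4.1) with $l<l'\le N$ have norm at most $N$. Then $P(\Omega^c)\le e^{-cN^2}$ for large $N$.

Suppose that $\Omega$ occurs and that $X_l$ lies in patch $(j,i)$. For all $l'\in[l,N]$ we then have

$$|T^{-(i+l'-l)}\xi_{l'}-z_j|\le4N. \tag{4.4}$$

Thus $X_{l'}$ is in layer $k+i+l'-l$. Any patch containing it has label $j$, since distinct lattice points are at distance at least $10N$. Also $f(X_N)=\operatorname{sgn}(j)$.

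Let $\tilde\Gamma_y^{\mathbf w}$ be defined like $\Gamma_y$, for the sensor $H^{\mathbf w}$ and with the expectation restricted to $\Omega$. Splitting $\Omega$ according to the label met, we get for every real $t$

$$\tilde\Gamma_y^{\mathbf w}(f-t)=Z_0(y,t)+\sum_j(\operatorname{sgn}(j)-t)\,Z_j(y,w_j). \tag{4.5}$$

Here $Z_0$ does not depend on $\mathbf w$, the $Z_j$ are nonnegative, and $\sum_j\int Z_j(y,w_j)\,dy\le1$.

4) *Each word is read with substantial probability.* Let $\Omega_j=\Omega\cap\{|\xi_k-z_j|\le N\}$. By (4.1), the density of $T^{-k}\xi_k$ is bounded below on $\pm D_3$. With (4.2) this gives $P(\Omega_j)\ge c_1/M$ for large $N$, where $c_1>0$ does not depend on $s$ or $\delta$.

On $\Omega_j$ we have $|T^{-i}\xi_{k+i}-z_j|\le2N$, so $H^{\mathbf w}(X_{k+i})=w_j(i)$ for $1\le i\le\ell$. No patch is met at a time $l\le k$: otherwise (4.4) would put $X_k$ in a layer above $k$, whereas it is in layer $k$.

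For $\sqrt N\le l\le k$ we have $|T^{-l}\xi_l-T^{-k}\xi_k|\le N\vartheta^{-\sqrt N}\le\varrho$. So $X_l$ is in layer $l$, where $H^0=0$. For $l<\sqrt N$ we bound the likelihood from below by $\underline g(y_l)=\min_{u\in U}g(y_l-u)$, whose integral is a number $g_0\in(0,1)$.

Let $\varphi$ be the product density with factors $\underline g/g_0$ for $l<\sqrt N$ and $g$ for the remaining $l\le k$. We have shown that

$$Z_j(y,w)\ge\frac{a_N}M\,\mathbf g(y|w),\qquad a_N=c_1g_0^{\sqrt N}. \tag{4.6}$$

If $H^0=0$, we use $\varphi=g^{\otimes k}$ instead, and (4.6) holds with $a_N=c_1$.

5) *The algorithm misses the hidden word.* Consider an algorithm of budget $r\le M/4$, and let $t(y,\mathbf w)$ be its output. Put

$$\Delta(y,\mathbf w)=\big|\tilde\Gamma_y^{\mathbf w}(f-t(y,\mathbf w))\big|,\qquad \bar e(\mathbf w)=\int E\,\Delta(y,\mathbf w)\,dy .$$

By (2.1), its error for the sensor $H^{\mathbf w}$ is at least $\bar e(\mathbf w)-2P(\Omega^c)$.

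Perform the experiment of 2-3), and run the algorithm on $(y,\mathbf w)$ and on $(y,\mathbf w')$ with the same internal randomness. The index $J$ is independent of the second run. So that run evaluates the sensor in a patch with label $J$ with probability at most $r/2M\le1/8$. Its output $t$ satisfies $t\operatorname{sgn}(J)\le0$ with probability at least $1/2$.

Hence, with probability at least $3/8$, the two runs coincide and $|\operatorname{sgn}(J)-t|\ge1$. In that event (4.5) gives

$$\Delta(y,\mathbf w)+\Delta(y,\mathbf w')\ge Z_J(y,w_J)-Z_J(y,w'_J). \tag{4.7}$$

By (4.6) and Lemma 2.2, with probability tending to $1$,

$$Z_J(y,w_J)\ge a_N\tau\max(\mathbf v_{\mathbf w}(y),\mathbf v(y)).$$

By independence, the mean of $Z_J(y,w'_J)/\mathbf v(y)$ is at most $1/2M$. Since $s\le1/2$ and $5\delta<I_s$, we have

$$Ma_N\tau\ge e^{\ell(I_s-5\delta)/2-o(N)}\to\infty .$$

Therefore $Z_J(y,w'_J)\le a_N\tau\,\mathbf v(y)/2$ with probability tending to $1$.

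Put $\sigma_N=a_N\tau/4$. By (4.7), for large $N$ at least one of the inequalities

$$\Delta(y,\mathbf w)\ge\sigma_N\mathbf v_{\mathbf w}(y),\qquad\Delta(y,\mathbf w')\ge\sigma_N\mathbf v(y)$$

holds with probability at least $1/3$. Now $\mathbf v_{\mathbf w}$ is the density of $y$ given $\mathbf w$, and $\mathbf v$ is its density given $\mathbf w'$. By the conditional Markov inequality, each of the two events has probability at most $E\min(1,\bar e(\mathbf w)/\sigma_N)$.

This expectation is thus at least $1/6$, which forces $P(\bar e(\mathbf w)\ge\sigma_N/12)\ge1/12$. Since $P(\Omega^c)\le e^{-cN^2}$, we conclude that

$$P\big(\text{the error for }H^{\mathbf w}\text{ is at least }a_N\tau/50\big)\ge1/12 \tag{4.8}$$

for all $N\ge N_0(s,\delta)$. The threshold $N_0$ depends neither on the algorithm nor on the background.

6) *Conclusion.* Take $H^0=0$. Then (4.8) gives $e_N(\lfloor M/4\rfloor)\ge c_1\tau/50$. With $s=s_\alpha$, (2.8) proves the lower bound in (a). With $s=0$, (2.9) proves the lower bound in (b), with $c_0=c_1/50$. The construction also proves (c).

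For (d), take $s=s_\alpha$ and $\delta_i\to0$. Choose $N_i\ge N_0(s,\delta_i)$ with $\sqrt{N_{i+1}}>N_i$, so large that

$$\frac1{N_i}\log\big(M^{1/\alpha}a_{N_i}\tau\big)\to\gamma .$$

This is possible by (2.8). Draw an independent codebook for each $i$, and add the corresponding sums in (4.3). They occupy disjoint layers, so the result is a regular sensor.

At horizon $N_i$, the other sums form a background. Conditioning on them, we see from (4.8) that the error with budget $\lfloor M/4\rfloor$ is at least $a_{N_i}\tau/50$ with probability at least $1/12$. By the reverse Fatou lemma, with probability at least $1/12$ this happens for infinitely many $i$. Any such sensor satisfies (d). $\square$

**Remark 1:** The theorem also gives the worst rate in a nonlinear class. Suppose that $a$ is Lipschitz, $b$ is bounded and Lipschitz, $bb^*$ is uniformly elliptic and $\mu$ has bounded support. Suppose also that $\langle x,a(x)\rangle\le\lambda|x|^2+C(1+|x|)$ for some $\lambda>0$.

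The transition density is at most $C\exp(-c|x'-\Phi(x)|^2)$, where $\Phi$ is the time-one flow of $a$ [16]. This gives (M1) for unit cubes. By Itô's formula, $e^{-\lambda t}(1+|X_t|^2)^{1/2}$ is at most $C(1+t)$ plus a continuous martingale whose bracket is at most $Ct$. This gives (M2+) with $h=d\lambda$.

So the growth rate of $B_N(\alpha)$ is at most $\gamma(\alpha)$, computed with $h=d\lambda$, for every signal in this class. The drift $a(x)=\lambda x$, with constant $b$, attains this value.

## 5 Case M

Without a linear structure, the label must be recovered from the present state by a statistical rule. The sensors constructed below are only measurable and depend on time. The test function is accessed by evaluations, as in (1.3).

**Theorem 5.1** *Assume (M1), (M2) and (M3). If $R>\kappa$, then $e_N(e^{RN})$ tends to $0$ exponentially fast. If $0\le R<\kappa$, then $\frac1N\log e_N(e^{RN})\to0$. If $h>0$, then $\liminf_N\frac1N\log B_N(\alpha)\ge\gamma(\alpha)$, and under (M2+) the limit exists and equals $\gamma(\alpha)$.*

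**Proof.** The upper bounds are Corollary 3.2, so let $h>0$. Take $s\in\{0,s_\alpha\}$ and $\delta$ as in 2-3). Define $\theta$ by $h\theta=(1-\theta)(I_s-\delta)$, put $M=\lceil e^{\ell(I_s-2\delta)}\rceil$, and let $0<4\epsilon<(1-\theta)\delta$.

1) For $k<l\le N$, the Markov property gives $p_k(K\mid X_l)=P(X_k\in K\mid X_l,X_N)$. Conditioning on $(X_l,X_N)$ and summing over $K$, we get

$$P\big(p_k([X_k]\mid X_l)<e^{-\epsilon N}p_k([X_k]\mid X_N)\big)\le e^{-\epsilon N}.$$

Let $\mathcal L_l(x)$ be the list of cells $K$ with $p_k(K\mid X_l=x)\ge e^{-2\epsilon N}$. It has at most $e^{2\epsilon N}$ members. By (M3) and a union bound, the event

$$\Omega=\big\{p_k([X_k])\le e^{-hk+\epsilon N},\ \text{and }[X_k]\in\mathcal L_l(X_l)\text{ for all }k<l\le N\big\}$$

has probability tending to $1$.

Give the cells independent uniform ranks. Let $K_l(x)$ be the member of $\mathcal L_l(x)$ with the lowest rank, when the list is not empty. For a path in $\Omega$, the cell $[X_k]$ has the lowest rank in the union of all its lists with probability at least $e^{-2\epsilon N}/N$. We can therefore fix the ranks so that the event

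$$\Omega'=\Omega\cap\{K_l(X_l)=[X_k]\text{ for all }k<l\le N\}$$

has probability at least $P_N=e^{-2\epsilon N}/2N$.

For large $N$, every cell $K$ satisfies $P(\Omega',\,X_k\in K)\le e^{-hk+\epsilon N}\le P_N/4M$. Collect cells until their total mass, in this sense, first reaches $P_N/4M$, and repeat. Each collection uses mass less than $P_N/2M$. We thus obtain disjoint families of cells $\mathcal K_j$, for $j=\pm1,\dots,\pm M$, with

$$P(\Omega',\ [X_k]\in\mathcal K_j)\ge P_N/4M. \tag{5.1}$$

2) Take a codebook $\mathbf w$ and independent uniform signs $\sigma=(\sigma_j)$. Put $H_l=0$ for $l\le k$. Put $H_{k+i}(x)=w_j(i)$ when $K_{k+i}(x)\in\mathcal K_j$, and $f^\sigma(x)=\sigma_j$ when $K_N(x)\in\mathcal K_j$. In all other cases these functions are $0$. Each evaluation involves at most one label $j$.

Perform the experiment of 2-3) with $\varphi=g^{\otimes k}$, and let $\sigma'$ be $\sigma$ with $\sigma_J$ reversed. Consider an algorithm of budget $r\le M/4$. Its runs on $(y,\mathbf w,\sigma)$ and $(y,\mathbf w',\sigma)$ agree until label $J$ is first met, and the second run is independent of $J$. So label $J$ is met with probability at most $1/8$. If it is not met, the algorithm returns the same value $t$ for $f^\sigma$ and for $f^{\sigma'}$.

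By (5.1) and Lemma 2.2, for large $N$ we then have, with probability at least $3/4$,

$$|\Gamma_y(f^\sigma-t)|+|\Gamma_y(f^{\sigma'}-t)|\ \ge\ |\Gamma_y(f^\sigma-f^{\sigma'})|\ \ge\ \frac{P_N}{2M}\,\mathbf g(y|w_J)\ \ge\ \frac{P_N\tau}2\,\mathbf v_{\mathbf w}(y).$$

Divide by $\mathbf v_{\mathbf w}(y)$ and take expectations. The triples $(y,\mathbf w,\sigma)$ and $(y,\mathbf w,\sigma')$ have the same law. So (2.1) shows that the error, averaged over $(\mathbf w,\sigma)$, is at least $3P_N\tau/16$. Hence

$$e_N(\lfloor M/4\rfloor)\ge\frac{3}{32N}\,e^{-2\epsilon N}\tau .$$

Let $N\to\infty$, then $\epsilon\to0$, then $\delta\to0$, and apply (2.8) and (2.9). $\square$

Now let $X$ be a random walk on a countable group, started at the identity. Assume that its step law has finite support and generates the group as a semigroup. Let $\mathcal H_k$ be the Shannon entropy of $X_k$, so that the *Avez entropy* is $h=\lim\mathcal H_k/k$. We use two facts from [17]: $-\frac1k\log p_k(X_k)\to h$ almost surely, and $h=0$ if and only if every bounded harmonic function is constant.

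**Corollary 5.2** *Such a walk satisfies (M1)–(M3), with the points as cells and the Avez entropy as $h$. Consequently, $e_N(e^{RN})$ tends to $0$ exponentially fast for every $R>0$ if and only if every bounded harmonic function is constant.*

**Proof.** (M1) holds with $V_0=1$. (M3) follows from the first fact and the identity

$$p_k(X_k\mid X_N)=\frac{p_k(X_k)\,p_{N-k}(X_k^{-1}X_N)}{p_N(X_N)}.$$

For (M2), choose $i$ with $\mathcal H_i/i\le h+\epsilon/3$, and cut the path into blocks of length $i$. Then $-\log p_k(X_k)$ is at most a constant plus a sum of $\lfloor k/i\rfloor$ i.i.d. bounded variables with mean $\mathcal H_i$. By Hoeffding's inequality, it exceeds $hk+\epsilon N$ with probability at most $e^{-cN}$. We may therefore take $B_k=\{x:p_k(x)\ge e^{-hk-\epsilon N}\}$. The last assertion follows from Theorem 5.1 and the second fact. $\square$

## 6 Comments

**6-1)** The formula for $\kappa$ has a simple reading. By time $k$ the signal has stored $hk$ units of information, and the remaining observations can reveal at most $I(N-k)$ of them. The largest amount that can be first hidden and then revealed is

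$$\max_k\min\big(hk,\ I(N-k)\big)=\kappa N+O(1).$$

The constant $B_N(\alpha)$ is also sensitive to rare noise sequences that reveal more than the capacity normally allows. This is why $\gamma$ involves the whole function $\Lambda$.

**6-2)** Corollary 5.2 separates several notions of escape to infinity. Symmetric walks on $\mathbb Z^3$ are transient and have $\kappa=0$. Symmetric walks on the lamplighter group over $\mathbb Z$ also have $\kappa=0$, although that group has exponential growth. On the lamplighter group over $\mathbb Z^3$, and on non-abelian free groups, $\kappa>0$. See [17] for the entropy of these examples.

**6-3)** The lower bounds are worst-case statements about sensors known through evaluations. A particular sensor may be much easier, and we make no claim about running time when $H$ is given by a formula. We have not treated the integrated observations of Cases B and C of [1].

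In particular, the experiment in [1] used a linear integrated sensor, for which the Kalman filter is exact, so the explosion seen there is a property of the algorithm. After the factor $n^{1/3}$ is removed, the four errors reported for the transient signal at $N=90$ all lie between $4630$ and $4650$, which suggests that the particles had lost the signal. Theorem 4.1 applies to that same signal, with $h=0.1$, observed as in (1.2). It shows that over smooth bounded sensors an exponential explosion occurs for every algorithm, and it gives the smallest possible rate.
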